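# The Optimal Tail Index of Noisy Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for heavy-tailed dynamics suggest that heavy tails can either help or hurt. A comparison of upper bounds cannot confirm this, especially as any noise generalizes once its scale is large enough. We determine, with matching upper and lower bounds, the training error that α-stable noise must pay for a given generalization gap. For smooth convex losses, let $r$ be the smallest normalized gradient norm that any algorithm can reach at that gap. Up to logarithms, gradient descent with α-stable noise reaches exactly $r^{1/(1+|1-1/\alpha|)}$. Hence Cauchy noise is optimal among all algorithms, while Gaussian noise only reaches $r^{2/3}$. Near a regular minimum of a possibly non-convex loss, we determine both the gap and the training error up to constants. This gives a phase transition for the actual errors, governed by the Hessian $H$ and the gradient covariance $\Sigma$. When $\Sigma\propto H^\nu$ with $\nu\le1$, the optimal tail index is $4/(3-\nu)$.

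## 1. Introduction

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample from a distribution $\mu$, and let $f(w,z)$, $w\in\mathbb R^d$, be a differentiable surrogate loss. Write
$$F_S(w)=\frac1n\sum_{i=1}^n f(w,z_i),\qquad F(w)=\mathbb E_{z\sim\mu}f(w,z).$$
We study the recursion
$$W_{k+1}=W_k-\gamma\nabla F_S(W_k)+\sigma\gamma^{1/\alpha}\xi_k,\qquad 0\le k<N,\tag{1}$$
where the $\xi_k$ are independent, isotropic and α-stable, with tail index $\alpha\in(0,2]$. It is the Euler scheme, with horizon $T=\gamma N$, of the stochastic differential equation (SDE)
$$dW_t=-\nabla F_S(W_t)\,dt+\sigma\,dL^\alpha_t.\tag{2}$$
The noise is Gaussian for $\alpha=2$ and Cauchy for $\alpha=1$. Weight decay can be included in $f$.

Dupuis and Şimşekli [1] bounded the generalization gap of (2) for all subgaussian test losses. From the dependence of their bound on α, they predicted a phase transition between helpful and harmful heavy tails. This raises the question that we address:

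*At equal generalization gap, does heavy-tailed noise train better than Gaussian noise, and which tail index is best?*

The gap must be held fixed in this comparison. Increasing σ improves generalization at the expense of training, and the physical unit of σ itself depends on α.

**Related work.** Heavy tails were linked to generalization through fractal dimensions in [2] and through algorithmic stability in [3, 4]. For least squares, [3] found a threshold in α for the stability of one particular test loss at a fixed noise scale. The bound of [1] for pure stable noise contains a factor $d^{1-\alpha/2}R^{\alpha-2}$, where $R$ comes from a regularity assumption on the fractional Fokker–Planck equation. The privacy bounds of [5] contain a factor of the same form. To our knowledge, these works do not compare tail indices at equal generalization gap, or compare heavy-tailed dynamics with arbitrary algorithms.

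For Gaussian noise, stability bounds of order $1/n$ are due to [6]. Under differential privacy, the optimal rate $\sqrt d/(n\varepsilon)$ for convex stationarity is known, and is reached by a multi-stage method based on recursive regularization [7]. Gaussian noise can also be improved by shaping its covariance [8] or by correlating it over time [9]. The noise in (1) is isotropic and i.i.d.

We use several known ideas. Our upper bounds combine individual-sample information bounds [10], the shifting argument of privacy amplification by iteration [11], and conditioning on the subordinator, as in [12]. Our lower bound for arbitrary algorithms is a fingerprinting argument [13]. Lemma B.1 is a discrete form of an inequality of Brezis [14].

**Contributions.**

- For smooth convex losses, we find the exact exponent of the trade-off between generalization and training for every $\alpha\in(0,2]$ (Theorem 4.2). It improves strictly as α decreases from 2 to 1, and worsens below 1. At $\alpha=1$, the recursion (1) is optimal among all algorithms up to logarithms.
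- We show that heavy tails are necessary. Independent light-tailed noise, even with an arbitrary annealing schedule, cannot keep this accuracy over a range of stopping times (Theorem 4.3).
- Near a regular minimum of a possibly non-convex loss, we prove (Theorem 4.4)
$$\text{gap}\asymp\frac{\sqrt{\operatorname{tr}(\Sigma H^{2/\alpha-2})}}{n\sigma},\qquad \text{training error}\approx\sigma^2\operatorname{tr}H^{1-2/\alpha},$$
where $\approx$ hides a logarithm of the condition number. This covers overparameterized problems and identifies when heavy tails help (Section 5).

The proofs are in the appendix.

## 2. Technical Background

Constants $c,C>0$, including those in $\lesssim$ and $\asymp$, depend only on α unless stated otherwise.

### 2.1 Stable noise

We normalize $\mathbb E e^{iu\cdot\xi_k}=e^{-|u|^\alpha}$. By [15], $\xi_k=\sqrt{A_k}\,G_k$, where $G_k\sim\mathcal N(0,I)$ and the $A_k$ are independent copies of a positive variable $A$ with $\mathbb Ee^{-sA}=e^{-(2s)^{\alpha/2}}$. All negative moments of $A$ are finite, and for $c_k\ge0$,
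$$\mathbb P(A>t)\le Ct^{-\alpha/2},\qquad \sum_kc_kA_k\overset d=\Big(\sum_kc_k^{\alpha/2}\Big)^{2/\alpha}A.\tag{3}$$

### 2.2 Generalization gap and typical error

As in [1], the test loss $\ell$ may differ from $f$. Call a real-valued $\ell$ *admissible* if $\ell(w,z)-\mathbb E_{z'\sim\mu}\ell(w,z')$ is 1-subgaussian under $\mu$ for every $w$. Every loss with values in $[-1,1]$ is admissible. For an output $W$, define
$$\operatorname{Gap}(W)=\sup_\ell\ \mathbb E\Big[\mathbb E_{z\sim\mu}\ell(W,z)-\frac1n\sum_{i=1}^n\ell(W,z_i)\Big],$$
where the supremum is over admissible losses for which the expectation exists.

A quadratic loss has infinite mean under stable noise with $\alpha<2$. We therefore measure a training error $X$ by its 99% quantile over the data and the noise:
$$Q(X)=\inf\{q:\mathbb P(X\le q)\ge0.99\}.$$

## 3. Main Assumptions

The sensitivity of a data point is $L(z)=\sup_w|\nabla f(w,z)-\nabla F(w)|$. It is bounded when $f$ is Lipschitz. We work in two separate settings, and neither places any assumption on the law of the iterates.

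**Assumption 3.1 (convex problems).** Each $f(\cdot,z)$ is convex and $M$-smooth, $\mathbb EL(z)^2\le L^2$, and $W_0=0$.

Let $\mathcal C$ be the class of such problems $(f,\mu)$. Let $\mathcal C_D\subset\mathcal C$ contain those for which $F_S$ has a minimizer $w_S$ with $\mathbb E|w_S|\le D$.

An algorithm is *ε-safe* if $\operatorname{Gap}\le\varepsilon$ on all of $\mathcal C$. Its *accuracy* is $\sup_{\mathcal C_D}Q(|\nabla F_S(W)|)$, so smaller is better.

**Assumption 3.2 (regular minimum).** There are $\Lambda\ge2$, $K\ge1$ and $w^*\in\mathbb R^d$ such that:

1. $\nabla^2f(\cdot,z)$ is bounded by Λ and Λ-Lipschitz in operator norm, and $\mathbb E e^{L(z)^2/\Lambda^2}\le2$.
2. $\nabla F(w^*)=0$, $H:=\nabla^2F(w^*)\succeq I/\Lambda$, and $|W_0-w^*|\le1/(8\Lambda^2)$.
3. The gradient $g(z)=\nabla f(w^*,z)$ has covariance Σ with $\operatorname{tr}\Sigma\ge1/\Lambda$ and $\|\Sigma\|\le\Lambda/d$. Moreover, $\mathbb E(u\cdot g)^4\le K^2(u\cdot\Sigma u)^2$ for all $u$.

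Here the loss need not be convex, and jumps may carry the iterates into other basins. Let $\mathcal B$ be the ball of radius $1/(4\Lambda^2)$ around $w^*$, and set
$$\operatorname{Err}=Q\big(F_S(W_N)-\min_{\mathcal B}F_S\big).$$

## 4. Generalization versus Training Error

### 4.1 Warm-up: upper bounds for convex losses

**Theorem 4.1.** Let $\gamma\le1/M$. On $\mathcal C$,
$$\operatorname{Gap}(W_N)\le\frac{CL}{n\sigma}\Big(\sum_{0\le j\le\log_2N}(2^j\gamma)^{2-2/\alpha}\Big)^{1/2}.\tag{4}$$
On $\mathcal C_D$, if $MT\ge12$,
$$Q(|\nabla F_S(W_N)|)\le\frac{CD}T+C\sigma\sqrt d\,M^{1-1/\alpha}(MT)^{(1/\alpha-1)_+}\log^C(MT).\tag{5}$$

For $\alpha=1$, up to logarithms, the gap is at most $L/(n\sigma)$ and the gradient norm is at most $D/T+\sigma\sqrt d$. So training longer or facing larger curvature costs only logarithms, even without weight decay.

*Remark (high probability).* Suppose $L(z)\le L$ and $\ell\in[0,1]$, and let ε be the right side of (4). The proof of (4) and Pinsker's inequality show that the noise-averaged loss is uniformly $C\varepsilon$-stable. By [16], its generalization gap is at most $C\big(\varepsilon\log n\log(1/\zeta)+\sqrt{\log(1/\zeta)/n}\big)$ with probability $1-\zeta$, for $\zeta\le 1/2$.

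### 4.2 The optimal tail index

Fix a target gap ε and define
$$\rho=\frac{L\sqrt d}{n\varepsilon},\qquad r=\frac\rho{MD},\qquad e(\alpha)=\frac1{1+|1-1/\alpha|}=\begin{cases}\alpha,&\alpha\le1,\\[2pt] \dfrac{\alpha}{2\alpha-1},&\alpha\ge1.\end{cases}$$
In this subsection we assume
$$d\ge\max(2,\,256\,n\varepsilon^2),\qquad r\le1/3.\tag{6}$$
The first condition asks for a gap below the parameter-counting rate $\sqrt{d/n}$. The second makes the target accuracy non-trivial.

**Theorem 4.2.**

1. Every ε-safe algorithm has accuracy at least $MD\,r/50$.
2. Let $g_\alpha$ be the best accuracy of an ε-safe version of (1). The infimum is over $N$, σ, γ, and an added weight decay $\eta|w|^2/2$ with $\eta\ge0$ and $\gamma(M+\eta)\le1$. Then
$$c\,r^{e(\alpha)}\le\frac{g_\alpha}{MD}\le C\,r^{e(\alpha)}\log^C(1/r).$$
3. The upper bound is attained with $\gamma=1/M$, $\eta=0$ and a single σ, by every iterate $W_k$ with $N\le k\le2N$, where $N=\lceil12r^{-e(\alpha)}\rceil$.

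For $\alpha\in(1,2]$, part 2 also holds for the SDE (2).

For example, let $d=n$, with $\varepsilon\le1/16$ and $L,M,D$ fixed. Up to logarithms, Cauchy noise reaches the optimal accuracy $n^{-1/2}$. Optimally tuned Langevin dynamics reaches only $n^{-1/3}$.

The value $\alpha=1$ has a simple explanation. In a direction of curvature λ, one data point moves the minimizer by about $L/(n\lambda)$. The accumulated noise in that direction has size $\sigma\lambda^{-1/\alpha}$. The two are proportional for all λ exactly when $\alpha=1$. With any other index, hiding a data point at one end of the spectrum injects too much noise at the other end.

The next result shows that lighter tails cannot reproduce part 3.

**Theorem 4.3.** Let $W_{k+1}=W_k-\nabla F_S(W_k)/M+\zeta_k$, where the $\zeta_k$ are symmetric and independent of each other and of the data. Their laws may depend on $k$. Suppose that, for some $p\in(1,2]$ and $K\ge1$,
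$$(\mathbb E|\zeta_k|^p)^{1/p}\le K\,Q(|\zeta_k|)\quad\text{for all }k.$$
If, for some $N$, the iterate $W_{2N}$ is ε-safe and each of $W_N,\dots,W_{2N}$ has accuracy at most $g$, then
$$g\ge c(K)\,MD\,r^{e(p)}/\log(1/r).$$

Centered Gaussian noise with arbitrary covariances satisfies the condition with $p=2$ and $K=\sqrt2$, by the Paley–Zygmund inequality. So no Gaussian annealing schedule beats the exponent $2/3$ on a whole range $[N,2N]$. We make no such claim for schedules designed for a single stopping time.

### 4.3 Two-sided estimates near a minimum

We now turn from the worst case to individual problems. Define
$$\mathcal A_\alpha(H)=\Big(\int_0^\infty\big[\operatorname{tr}(He^{-2tH})\big]^{\alpha/2}dt\Big)^{2/\alpha}.$$

**Theorem 4.4.** Fix $\alpha\in(0,2]$, $K\ge1$ and $b>0$. There are $a>0$ and $n_0$ such that the following holds for $n\ge n_0$. Make Assumption 3.2, and let
$$\gamma\le\frac1{2\Lambda},\qquad \frac{20\Lambda\log n}\gamma\le N\le n^a,\qquad n^{-1/2+b}\le\sigma\sqrt d\le n^{-b},\qquad\sigma\ge n^{-1+b}.\tag{7}$$
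Then, with constants depending only on α and $K$,
$$\operatorname{Gap}(W_N)\asymp\frac{\sqrt{\operatorname{tr}(\Sigma H^{2/\alpha-2})}}{n\sigma},\qquad \operatorname{Err}\asymp\sigma^2\mathcal A_\alpha(H).$$
The lower bound on the gap is attained by a test loss with values in $[-1,1]$.

The conditions on σ say that the noise exceeds the sampling error but is small compared with the basin. They allow every dimension from $1$ to $n^{2-4b}$.

To compare with arbitrary algorithms, let $B=H^{-1/2}\Sigma H^{-1/2}$ and $\Pi_*=(\operatorname{tr}B^{1/2})^2$.

**Proposition 4.5.** Let $H,\Sigma\succ0$, $f(w,z)=\frac12w\cdot Hw-z\cdot w$ and $\mu=\mathcal N(\theta,\Sigma)$. Assume $25n\varepsilon^2\le\operatorname{tr}B^{1/2}/\|B\|^{1/2}$, and put $s=\sqrt{\Pi_*}/(5n\varepsilon)$. Suppose an algorithm, which may know $H$ and Σ, has $\operatorname{Gap}\le\varepsilon$ for every θ. Then, for some θ with $|H^{-1/2}\theta|\le10s$,
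$$Q\big(F_S(W)-\min F_S\big)\ge\frac{s^2}{200}=\frac{\Pi_*}{5000\,n^2\varepsilon^2}.$$

## 5. Quantitative Analysis

**The price of generalization.** The product $n^2\operatorname{Gap}^2\operatorname{Err}$ measures the training error paid for a given gap. In Theorem 4.4, σ cancels from this product. Define
$$\Pi_\alpha=\operatorname{tr}(H^{1-2/\alpha})\,\operatorname{tr}(\Sigma H^{2/\alpha-2}).$$

**Corollary 5.1.** In the setting of Theorem 4.4, let $J$ be the number of intervals $[2^j,2^{j+1})$ that contain an eigenvalue of $H$. With constants depending on α and $K$,
$$c\,\Pi_\alpha\le n^2\operatorname{Gap}^2\operatorname{Err}\le C\,J^{2/\alpha-1}\,\Pi_\alpha .$$
Moreover:

1. There is $\alpha<2$ with $\Pi_\alpha<\Pi_2$ if and only if
$$\frac{\operatorname{tr}(B\log H)}{\operatorname{tr}B}<\frac{\operatorname{tr}\log H}{d}.\tag{8}$$
2. If $\Sigma\propto H^\nu$ with $\nu\le1$, then $\Pi_\alpha=\Pi_*$ at $\alpha=4/(3-\nu)$.
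3. For every $H$, we have $\Pi_1=\operatorname{tr}H^{-1}\operatorname{tr}\Sigma$. This is the largest value of $\Pi_*$ over covariances with the same trace.

**Phase transition.** Condition (8) says that the influence of the data, measured by $B$, sits in directions that are flatter than average. Combining the corollary with Proposition 4.5 gives three cases. In each, "optimal" means minimax among all algorithms on the quadratic model, up to $CJ^{2/\alpha-1}$.

- If $\Sigma\propto H$, as in a well-specified likelihood model, Gaussian noise is optimal.
- If $\Sigma\propto I$, the index $4/3$ is optimal for every Hessian.
- If only $\operatorname{tr}\Sigma$ is known, Cauchy noise is optimal for every Hessian.

The gains and losses are unbounded. Let $H$ have eigenvalue $1$ with multiplicity $d/m$, and eigenvalue $m^2$ otherwise, where $m\ge2$. Then $J=2$, and $n^2\operatorname{Gap}^2\operatorname{Err}/\Pi_*$ has the following order.

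| | $\alpha=2$ | $\alpha=4/3$ | $\alpha=1$ |
|---|---|---|---|
| $\Sigma\propto H$ | $1$ | $1$ | $m$ |
| $\Sigma\propto I$ | $m$ | $1$ | $m$ |
| $\Sigma\propto H^{-1}$ | $m$ | $1$ | $1$ |

**Comparison with existing works.** The table confirms, for the actual errors, the prediction of [1] that heavy tails can help or hurt. The criterion is different. The bound of [1] places the transition at $\sigma\sqrt d\approx R$, whereas in the regime (7) the order of the price does not depend on σ. When $H\propto I$, all tail indices have the same price up to constants, in every dimension.

The scopes also differ. The bound of [1] applies to non-convex losses globally, under its assumption on $R$. Our results need no such assumption, but require convexity or a start near a regular minimum.

## 6. Conclusion

At equal generalization gap, heavy-tailed noise can train polynomially better than Gaussian noise. On smooth convex problems the unique optimal tail index is 1. Near a regular minimum, the best index is determined by the Hessian and the gradient covariance.

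These statements concern full-batch gradients, quantiles of the training error, and the worst admissible test loss. Small batches and global non-convex dynamics remain open.

---

**Organization of the appendix.** Appendix A bounds the gap by the cost of steering one trajectory onto another. Appendix B proves the convex upper bounds, and Appendix C the minimax lower bounds. Appendices D and E prove Theorem 4.4 and Corollary 5.1.

## A. The steering lemma

Let $S'$ be $S$ with $z_1$ replaced by an independent copy $z_1'$. Write
$$\mathcal T_S=\mathrm{id}-\gamma\nabla F_S,\qquad v_k=\sigma^2\gamma^{2/\alpha}A_k,\qquad \mathbf A=(A_k)_{k<N},\qquad \Delta=\frac{L(z_1)+L(z_1')}n.$$
Then $|\nabla F_S-\nabla F_{S'}|\le\Delta$ everywhere. Let $W^S_N$ and $W^{S'}_N$ be the outputs of (1) on $S$ and $S'$ with the same noise.

A *control* is a sequence $u_k$ of functions of $(S,z_1',\mathbf A,G_0,\dots,G_{k-1})$. It defines
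$$W'_0=W_0,\qquad W'_{k+1}=\mathcal T_{S'}(W_k')+\sqrt{v_k}\,G_k+u_k.$$
The control is *exact* if $W'_N=W^S_N$ almost surely. Its cost is $\operatorname{cost}(u)=\sum_k|u_k|^2/(2v_k)$.

**Lemma A.1.** For an exact control and an admissible loss ℓ that is centered in $z$ or bounded,
$$\big|\mathbb E[\ell(W_N^{S'},z_1)-\ell(W_N^S,z_1)\mid\mathbf A]\big|^2\le2\,\mathbb E[\operatorname{cost}(u)\mid\mathbf A].$$
In particular, $\operatorname{Gap}(W_N)^2\le2\,\mathbb E\operatorname{cost}(u)$.

*Proof.* Condition on $(S,z_1',\mathbf A)$ and set $\tilde G_k=G_k+u_k/\sqrt{v_k}$. The variables $\tilde G_0,\dots,\tilde G_{k-1}$ determine $G_0,\dots,G_{k-1}$. By the chain rule, the KL divergence of the law of $\tilde G$ from that of $G$ equals the conditional mean of the cost.

The recursion on $S'$ maps $\tilde G$ to $W_N^S$ and maps $G$ to $W_N^{S'}$. By data processing and convexity, given $\mathbf A$, the KL divergence of the law of $(W_N^S,z_1)$ from that of $(W_N^{S'},z_1)$ is at most $\mathbb E[\operatorname{cost}(u)\mid\mathbf A]$.

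The second law is a product, under which the centered loss is 1-subgaussian. The Donsker–Varadhan inequality gives the first claim. Centering does not change the difference, because the two outputs have the same law given $\mathbf A$. By symmetry in the $z_i$, the mean of this difference is the expected gap for ℓ. ∎

## B. Upper bounds for convex losses

For $\gamma\le1/M$, the maps $\mathcal T_S$ are nonexpansive.

### B.1 Proof of (4)

Let $I_j=\{k\ge0:2^j\le N-k<2^{j+1}\}$, and call this block complete if it has $2^j$ elements. For $k$ in a complete block $I_j$, set
$$a_k=2^{j+2}\gamma\Delta\,\frac{A_k}{\sum_{i\in I_j}A_i},$$
and set $a_k=0$ otherwise. Let $u_k$ be the projection of $\mathcal T_S(W_k)-\mathcal T_{S'}(W'_k)$ onto the ball of radius $a_k$.

The distances $d_k=|W_k-W_k'|$ satisfy $d_0=0$ and $d_{k+1}\le(d_k+\gamma\Delta-a_k)_+$. Hence
$$d_N\le\max_{l<N}\Big((N-l)\gamma\Delta-\sum_{k\ge l}a_k\Big)_+.$$
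If $l\in I_j$ with $j\ge1$, the complete block $I_{j-1}$ contributes $2^{j+1}\gamma\Delta\ge(N-l)\gamma\Delta$ to the sum. If $l=N-1$, the sum is $4\gamma\Delta$. So the control is exact.

A complete block $I_j$ costs at most $8\cdot4^j\gamma^2\Delta^2/(\sigma^2\gamma^{2/\alpha}\sum_{I_j}A_i)$. By (3), this has mean $8\,\mathbb E\Delta^2\,\mathbb E[A^{-1}]\,\sigma^{-2}(2^j\gamma)^{2-2/\alpha}$. Since $\mathbb E\Delta^2\le4L^2/n^2$, Lemma A.1 gives (4). ∎

### B.2 Proof of (5)

**Lemma B.1.** For $l\ge2$ and all $x,y$,
$$|\nabla F_S(\mathcal T_S^lx)|\le(1-1/l)^{-1/2}\Big(|\nabla F_S(y)|+\frac{|x-y|}{\gamma l}\Big).$$

*Proof.* Let $x_k=\mathcal T_S^kx$ and $g_k=|\nabla F_S(x_k)|$. Nonexpansiveness makes $g_k$ nonincreasing. The standard inequalities for a convex $(1/\gamma)$-smooth function give
$$F_S(x_k)-F_S(x_{k+1})\ge\tfrac\gamma2(g_k^2+g_{k+1}^2),\qquad F_S(x_{k+1})-F_S(y)\le\frac{|x_k-y|^2-|x_{k+1}-y|^2}{2\gamma}.$$
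The first yields $F_S(x_k)\ge F_S(x_l)+(l-k)\gamma g_l^2$ for $k\le l$. Summing the second over $k<l$ then gives
$$l\big(F_S(x_l)-F_S(y)\big)+\frac{|x_l-y|^2}{2\gamma}+\frac{\gamma l(l-1)}2g_l^2\le\frac{|x-y|^2}{2\gamma}.$$
By convexity and Young's inequality, the first two terms sum to at least $-\gamma l^2|\nabla F_S(y)|^2/2$. Rearranging proves the lemma. ∎

*Step 1: short blocks.* Let $m=\lceil2/(\gamma M)\rceil$, so that $m\ge2$, $2\le\gamma Mm\le3$ and $N\ge4m$. Starting from the end, cut the steps into $I\le MT$ blocks of length $m$. The earliest block may be shorter.

Let $X_i$ be the largest norm of a partial sum of the noise terms in the $i$-th block from the end. Start the noisy and noiseless recursions from a common point at the beginning of this block. By Grönwall's lemma, they end within $(1+\gamma M)^mX_i\le e^3X_i$ of each other. Over several blocks these errors at most add, because $\mathcal T_S$ is nonexpansive.

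*Step 2: dyadic windows.* Let $J\ge1$ be maximal with $2^Jm\le N/2$. Set $t_0=0$, $t_{J+2}=N$, and $t_j=N-2^{J+1-j}m$ for $1\le j\le J+1$. Define
$$l_j=t_j-t_{j-1},\qquad y_0=w_S,\qquad y_j=\mathcal T_S^{l_j}W_{t_{j-1}},\qquad E_j=|W_{t_j}-y_j|.$$
Lemma B.1 gives
$$|\nabla F_S(y_j)|\le(1-1/l_j)^{-1/2}\Big(|\nabla F_S(y_{j-1})|+\frac{E_{j-1}}{\gamma l_j}\Big),$$
and the product of the prefactors is bounded by an absolute constant. Also, $|\nabla F_S(W_N)|\le|\nabla F_S(y_{J+2})|+ME_{J+2}$.

For $j\ge1$, Step 1 bounds $E_j$ by $e^3\sum X_i$, summed over the blocks in $[t_{j-1},t_j)$. If $j\le J+1$, each such block satisfies $l_{j+1}\ge im/9$. Since $l_1\ge N/2$, we obtain
$$|\nabla F_S(W_N)|\le\frac{C|w_S|}T+CM\sum_{i\le I}\frac{X_i}i.\tag{9}$$

*Step 3: fractional moments.* Let $\bar\alpha=\min(\alpha,1)$, $h=2+\log I$ and $p=\bar\alpha(1-1/h)$. Lévy's maximal inequality and (3) give $\mathbb EX_i^p\le Ch(\sigma\sqrt d\,M^{-1/\alpha})^p$. Also, $\sum_{i\le I}i^{-p}\le ChI^{1-\bar\alpha}$.

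Since $p<1$, subadditivity of $x^p$ and Markov's inequality show that, with probability at least $0.995$,
$$\sum_{i\le I}\frac{X_i}i\le\sigma\sqrt d\,M^{-1/\alpha}(Ch^2I^{1-\bar\alpha})^{1/p}\le C\sigma\sqrt d\,M^{-1/\alpha}h^{2/\bar\alpha}I^{1/\bar\alpha-1}.$$
With probability at least $0.995$, we also have $|w_S|\le200D$. Inserting both bounds in (9) proves (5). ∎

### B.3 Upper bounds in Theorem 4.2

Take $\gamma=1/M$, $N=\lceil12r^{-e(\alpha)}\rceil$ and
$$\sigma\sqrt d=C\rho\,M^{1/\alpha-1}N^{(1-1/\alpha)_+}\sqrt{\log N}.$$
For $N\le k\le2N$, (4) shows that $W_k$ is ε-safe. By (5), its accuracy is at most
$$CMD\big(N^{-1}+rN^{|1-1/\alpha|}\log^CN\big)\le CMD\,r^{e(\alpha)}\log^C(1/r).$$

For $\alpha>1$, the sum in (4) is at most $CT^{2-2/\alpha}$, so both bounds are uniform in γ. As $\gamma\to0$, the Euler scheme converges in law to (2), because the drift is Lipschitz. The KL bound in Lemma A.1 passes to the limit by lower semicontinuity, and (5) passes by the portmanteau theorem. The same σ and $T=N/M$ therefore work for the SDE. ∎

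## C. Minimax lower bounds

### C.1 Proof of Proposition 4.5 and Theorem 4.2(1)

Let $\bar z$ be the sample mean. Put $\vartheta=H^{-1/2}\theta$, $\bar x=H^{-1/2}\bar z$ and $\hat x=H^{1/2}W$. Then $F_S(W)-\min F_S=|\hat x-\bar x|^2/2$.

Let $t=\operatorname{tr}B^{1/2}/(25n^2\varepsilon^2)$ and draw $\vartheta\sim\mathcal N(0,\,tB^{1/2}-B/n)$. The condition on ε makes this covariance nonnegative. Then
$$\bar x\sim\mathcal N(0,tB^{1/2}),\qquad\mathbb E|\bar x|^2=s^2,\qquad\mathbb E[\bar x-\vartheta\mid S]=\frac{B^{1/2}\bar x}{nt}.$$

Let $u(w)=H^{1/2}w/|H^{1/2}w|$, with $u(0)=0$. The loss $\ell(w,z)=-u(w)\cdot B^{-1/2}H^{-1/2}z$ is admissible for every θ. Since $W$ and ϑ are independent given $S$,
$$\varepsilon\ge\mathbb E\big[u(W)\cdot B^{-1/2}(\bar x-\vartheta)\big]=\frac{\mathbb E[u(W)\cdot\bar x]}{nt}.\tag{10}$$

Suppose the proposition fails. Since $\mathbb P(|\vartheta|>10s)\le0.01$, the event $\mathcal E=\{|\hat x-\bar x|>s/10\}$ has probability at most $0.02$. We always have
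$$u(W)\cdot\bar x\ge|\bar x|-s/5-2|\bar x|\mathbf 1_{\mathcal E}.$$
Jensen's inequality in an eigenbasis of $B$ gives $\mathbb E|\bar x|\ge\sqrt{2/\pi}\,s$. By Cauchy–Schwarz,
$$\mathbb E[u(W)\cdot\bar x]\ge\big(\sqrt{2/\pi}-0.2-2\sqrt{0.02}\big)s>0.3s.$$
As $s/(nt)=5\varepsilon$, this contradicts (10).

For Theorem 4.2(1), take $H=MI$ and $\Sigma=L^2I/d$. Then $s=\rho/(5\sqrt M)$ and $|\nabla F_S(W)|=\sqrt M|\hat x-\bar x|$. We obtain θ with $|\theta|\le2\rho$ and $Q(|\nabla F_S(W)|)\ge\rho/50$. By (6), $L/\sqrt n\le\rho/16$, so $\mathbb E|w_S|\le3\rho/M\le D$. The problem therefore lies in $\mathcal C_D$. ∎

### C.2 Two test problems

For $0<\lambda\le M$, we use the following problems.

- $\mathsf P_\lambda\in\mathcal C$: $f=\lambda|w|^2/2-z\cdot w$, with $z\sim\mathcal N(0,L^2I/d)$.
- $\mathsf P_\lambda'\in\mathcal C_D$: $f=\lambda|w-w^\circ|^2/2$, with $|w^\circ|\le D$.

**Lemma C.1.** Assume (6). Suppose that on $\mathsf P_\lambda$ the output is $W=\tau\bar z+\Xi$, where $\tau>0$ and Ξ is independent of $S$. If $\operatorname{Gap}(W)\le\varepsilon$, then $\mathbb P(|\Xi|\ge\tau\rho/8)\ge1/4$.

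*Proof.* The loss $\ell(w,z)=-(\sqrt d/L)\,z\cdot w/|w|$ is admissible. Gaussian integration by parts in $\bar z$, with $\operatorname{div}(w/|w|)=(d-1)/|w|$, gives
$$\varepsilon\ge\frac{\tau L(d-1)}{n\sqrt d}\,\mathbb E\frac1{|W|}\ge\frac{\varepsilon\tau\rho}2\,\mathbb E\frac1{|W|}.$$
With probability at least $3/4$, $|\bar z|\le2L/\sqrt n\le\rho/8$. If the conclusion failed, we would have $|W|\le\tau\rho/4$ with probability greater than $1/2$. This contradicts the display. ∎

### C.3 Lower bound in Theorem 4.2(2)

Let $g$ be the accuracy of an ε-safe version of (1). For $\lambda\in[0,M]$, put $q=1-\gamma(\lambda+\eta)\in[0,1]$ and
$$\tau_\lambda=\gamma\sum_{k<N}q^k\asymp\min\Big(T,\frac1{\lambda+\eta}\Big),\qquad s_\lambda=\sigma\Big(\gamma\sum_{k<N}q^{\alpha k}\Big)^{1/\alpha}\asymp\sigma\tau_\lambda^{1/\alpha}.$$
For the SDE, replace these sums by the corresponding integrals. The rest of the proof is unchanged.

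The output is $\tau_\lambda\bar z+s_\lambda\xi$ on $\mathsf P_\lambda$ and $\lambda\tau_\lambda w^\circ+s_\lambda\xi$ on $\mathsf P_\lambda'$, where ξ has the law of $\xi_0$. Each fixed quantile of $|\xi|$ has order $\sqrt d$. Applying Lemma C.1 on $\mathsf P_\lambda$, and the symmetry of ξ on $\mathsf P_\lambda'$, gives
$$\sigma\sqrt d\gtrsim\rho\,\tau_\lambda^{1-1/\alpha},\qquad g\gtrsim\lambda\sigma\sqrt d\,\tau_\lambda^{1/\alpha},\qquad g\ge\lambda(1-\lambda\tau_\lambda)D.\tag{11}$$

If $M\tau_0\le1/2$, the last inequality at $\lambda=M$ gives $g\ge MD/2$, and we are done.

Otherwise let $\lambda_1=1/(2\tau_0)<M$ and $\kappa=M/\lambda_1$. The last inequality in (11) gives $g\ge MD/(2\kappa)$. For $\lambda\in\{\lambda_1,M\}$ we have $\tau_\lambda\asymp1/\lambda$. Use the first inequality at one of these two values and the second at the other, choosing the better order. This gives $g\gtrsim\rho\kappa^{|1-1/\alpha|}$. Therefore
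$$\frac g{MD}\gtrsim\frac1\kappa+r\kappa^{|1-1/\alpha|}\ge r^{e(\alpha)}.\qquad∎$$

### C.4 Proof of Theorem 4.3

Let $q=1-\lambda/M$ and $\Xi_k=\sum_{j<k}q^{k-1-j}\zeta_j$. On $\mathsf P'_\lambda$ we have $W_k-w^\circ=-q^kw^\circ+\Xi_k$. We use three choices.

- Taking $\lambda=M/(2N)$ and $|w^\circ|=D$ gives $g\ge MD/(4N)$, by symmetry of $\Xi_N$.
- Taking $\lambda=M$ and $w^\circ=0$ gives $Q(|\zeta_k|)\le g/M$ for $N\le k<2N$.
- Taking any λ and $w^\circ=0$ gives $Q(|\Xi_N|)\le g/\lambda$.

Now set $\lambda=M\log(eN)/N\le M$, so that $q^N\le1/(eN)$. Independent symmetric vectors $V_k$ satisfy $\mathbb E|\sum V_k|^p\le\sum\mathbb E|V_k|^p$ for $p\le2$. Hence $\Xi_{2N}-q^N\Xi_N$ has $L^p$ norm at most $(Kg/M)(M/\lambda)^{1/p}$. With probability at least $0.79$,
$$\lambda|\Xi_{2N}|\le q^Ng+5Kg(\lambda/M)^{1-1/p}\le6Kg(\lambda/M)^{1-1/p}.$$

On $\mathsf P_\lambda$ we have $W_{2N}=\tau\bar z+\Xi_{2N}$, with $\tau=(1-q^{2N})/\lambda\ge1/(2\lambda)$. Lemma C.1 therefore gives
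$$\rho\le96Kg\,\big(\log(eN)/N\big)^{1-1/p}.\tag{12}$$

Let $\tilde g=g/(MD)$. We may assume $\tilde g\le1/4$. By (12), $\tilde g\ge r/(96K)$. Inserting $N\ge1/(4\tilde g)$ in (12) then gives $r\le C(K)\,\tilde g^{\,2-1/p}\log(1/r)$, which proves the theorem. ∎

## D. Proof of Theorem 4.4

By (7), $N$ exceeds Λ, $1/\gamma$ and $\log n$. Also $b\le1/4$ and $d\le n^2$.

Write $X\preccurlyeq Y$ if $X\le N^CY$ for some $C=C(\alpha,K)$. We choose $a$ so small that each of the finitely many factors $N^C$ below is at most $n^{\alpha b/100}$. All $o(\cdot)$ terms are then uniform under the hypotheses.

We work in an eigenbasis of $H$, with eigenvalues $\lambda_i$. Define
$$P=I-\gamma H,\qquad \Xi=\gamma^{1/\alpha}\sum_{k<N}P^{N-1-k}\xi_k,\qquad \delta=\frac{g(z_1)-g(z_1')}n,\qquad\beta=\frac{\sqrt{\operatorname{tr}(\Sigma H^{2/\alpha-2})}}{n\sigma}.$$
Note that $\beta\preccurlyeq1/(n\sigma)\preccurlyeq\beta$ and $1/n\le1/(n\sigma)\le n^{-b}$.

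Given $\mathbf A$, the vector $\sigma\Xi$ is centered Gaussian with the diagonal covariance $\mathbf C=\sum_kv_kP^{2(N-1-k)}$. By (3),
$$\mathbf C_{ii}\overset d=\sigma^2c_i^2A,\qquad c_i=\Big(\gamma\sum_{k<N}(1-\gamma\lambda_i)^{\alpha k}\Big)^{1/\alpha}\asymp\lambda_i^{-1/\alpha}.\tag{13}$$

### D.1 Linearization

We use three events.

- $\Omega_A$: $n^{-b/4}\le A_k\le n^{b/4}$ for all $k$. Then $\mathbb P(\Omega_A^c)\preccurlyeq n^{-\alpha b/8}$.
- $\Omega_G$: $|G_k|\le\sqrt d+N$ for all $k$. Then $\mathbb P(\Omega_G^c)\le Ne^{-N^2/2}\le4^{-N}n^{-10}$.
- $\Omega_Z$: $\Delta\preccurlyeq1/n$, and $|\nabla F_S(w^*)|+\|\nabla^2F_S(w^*)-H\|\preccurlyeq n^{-1/2}$, and the same for $S'$. The vector Bernstein and matrix Hoeffding inequalities give $\mathbb P(\Omega_Z^c)\le n^{-10}$.

Let Ω be their intersection. For a control $u$, define the remainder ϱ by
$$W_N'-W_N^S=H^{-1}\delta+\sum_kP^{N-1-k}u_k+\varrho.\tag{14}$$
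It depends on neither $G_{N-1}$ nor $u_{N-1}$.

**Lemma D.1.** Suppose $|u_k|\preccurlyeq n^{-1+b/4}$ for all $k$. On Ω,
$$|W_N^S-w^*-\sigma\Xi|+|W'_N-w^*-\sigma\Xi|\preccurlyeq n^{-b/2}\sigma\sqrt d,\qquad|\varrho|\preccurlyeq n^{-1-b/2}.$$
On $\Omega_Z$, we have $|\varrho|\preccurlyeq2^N$.

*Proof.* On Ω, the Hessians of $F_S$ and $F_{S'}$ on $\mathcal B$ lie between $I/(2\Lambda)$ and $\Lambda I$. So $\mathcal T_S$ and $\mathcal T_{S'}$ contract distances in $\mathcal B$ by the factor $1-\gamma/(2\Lambda)$. They move $w^*$ by $\preccurlyeq n^{-1/2}$, and each noise or control term is $\preccurlyeq n^{b/8}\sigma\sqrt d$. By induction, both trajectories stay in $\mathcal B$. Since $e^{-\gamma N/(4\Lambda)}\le n^{-5}$,
$$|W_k-w^*|+|W_k'-w^*|\preccurlyeq n^{b/8}\sigma\sqrt d\le n^{-7b/8}\qquad(k\ge N/2).\tag{15}$$

Taylor expansion gives $W_{k+1}-w^*=P(W_k-w^*)+\sqrt{v_k}G_k+r_k$, where
$$|r_k|\preccurlyeq n^{-1/2}+|W_k-w^*|^2.$$
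For $k\ge N/2$, this is $\preccurlyeq n^{-3b/4}\sigma\sqrt d$. The initial condition and the earlier remainders are multiplied by powers $P^j$ with $j\ge N/4$, whose norm is at most $n^{-5}$. Summing proves the first bound for $W$. The same argument applies to $W'$.

The difference $D_k=W_k'-W_k$ satisfies
$$D_{k+1}=(I-\gamma H_k)D_k+\frac\gamma n\big(\nabla f(W_k,z_1)-\nabla f(W_k,z_1')\big)+u_k,$$
where $H_k$ is the average of $\nabla^2F_{S'}$ on the segment $[W_k,W'_k]$. We always have $\|I-\gamma H_k\|\le2$, which gives the last claim.

On Ω this norm is at most 1, so $|D_k|\preccurlyeq n^{-1+b/4}$. For $k\ge N/2$, (15) shows that replacing $H_k$ by $H$, and the middle term by $\gamma\delta$, causes an error $\preccurlyeq n^{-1-5b/8}$. Earlier errors are damped by $n^{-5}$. Summing, with $\gamma\sum_{k<N}P^k=H^{-1}(I-P^N)$, bounds ϱ. ∎

### D.2 Upper bound on the gap

Outside $\Omega_A\cap\Omega_Z$, use $u_k=\mathcal T_S(W_k)-\mathcal T_{S'}(W_k)$, which keeps the two trajectories equal. Its cost is at most
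$$Z=\sum_k\frac{\gamma^2\Delta^2}{2v_k},\qquad\text{where}\quad(\mathbb EZ^2)^{1/2}\preccurlyeq\beta^2.\tag{16}$$
By Cauchy–Schwarz, this event contributes $\preccurlyeq n^{-\alpha b/16}\beta^2=o(\beta^2)$ to the mean cost.

On $\Omega_A\cap\Omega_Z$, let $\bar u_k=-v_kP^{N-1-k}\mathbf C^{-1}H^{-1}\delta$. Then
$$\sum_kP^{N-1-k}\bar u_k=-H^{-1}\delta,\qquad\sum_k\frac{|\bar u_k|^2}{v_k}=\sum_i\frac{\delta_i^2}{\lambda_i^2\mathbf C_{ii}}.$$
Since $\mathbf C\succeq v_{N-1}I$, we have $|\bar u_k|\le\sqrt{A_k/A_{N-1}}\,|H^{-1}\delta|\preccurlyeq n^{-1+b/4}$. So Lemma D.1 applies to $\bar u$.

Use $u_k=\bar u_k$ for $k<N-1$, and $u_{N-1}=\bar u_{N-1}-\varrho$. By (14), this is an exact control. Its cost is at most
$$\sum_i\frac{\delta_i^2}{\lambda_i^2\mathbf C_{ii}}+\frac{|\varrho|^2}{v_{N-1}}.$$
By (13) and $\mathbb E\delta_i^2=2\Sigma_{ii}/n^2$, the first term has mean at most $C\beta^2$. By Lemma D.1 and the bound on $\mathbb P(\Omega_G^c)$, the second contributes $\preccurlyeq n^{-b}\beta^2$. Lemma A.1 gives $\operatorname{Gap}(W_N)\le C\beta$. ∎

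### D.3 Lower bound on the gap

Introduce the rescaled variables
$$x(w)=\frac{H^{1/\alpha}(w-w^*)}\sigma,\qquad y(z)=\frac{H^{1/\alpha-1}g(z)}{n\sigma},\qquad \omega(z)=\frac{y(z)}{\max(|y(z)|,\beta)}.$$
Write $y=y(z_1)$, $y'=y(z_1')$ and $\omega=\omega(z_1)$. Write also $X=x(W_N^S)$, $X'=x(W_N^{S'})$ and $Y=H^{1/\alpha}\Xi$. Assumption 3.2 gives
$$\mathbb Ey=0,\qquad\mathbb E|y|^2=\beta^2,\qquad\mathbb E|y|^4\le K^2\beta^4,\qquad\|\mathbb E\,\omega\omega^\top\|\preccurlyeq1/d.$$

By (13), there is $c_0=c_0(\alpha)\in(0,1]$ with $\mathbb E\operatorname{sech}^2Y_i\ge c_0$ for all $i$. Let $t=\sqrt{c_0}$ and define the test loss by
$$\ell(w,z)=h(x(w),\omega(z)),\qquad h(x,\omega)=\sin\Big(t\sum_i\omega_i\tanh x_i\Big).$$
It takes values in $[-1,1]$, and its expected gap is $\mathbb E[h(X',\omega)-h(X,\omega)]$. The derivatives in $x$ satisfy $|\nabla h|\le1$ and $\|\nabla^2h\|\le2$.

*Step 1: discarding $\Omega^c$.* Apply the conditional form of Lemma A.1 to the control in (16). It shows that $\Omega_A^c$ contributes at most $(2\,\mathbb P(\Omega_A^c)\,\mathbb EZ)^{1/2}=o(\beta)$ in absolute value. The event $\Omega_A\setminus\Omega$ contributes at most $4n^{-10}=o(\beta)$.

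*Step 2: first-order expansion.* On Ω, Lemma D.1 with $u=0$ gives
$$|X'-X-(y-y')|\preccurlyeq n^{-b/2}\beta,\qquad|X'-X|^2\preccurlyeq n^{-b}\beta,\qquad|X'-Y|\preccurlyeq n^{-b/2}\sqrt d.$$
So the expected gap equals $\mathbb E[\mathbf 1_\Omega\nabla h(X',\omega)\cdot(y-y')]+o(\beta)$. Next,
$$|\nabla h(X',\omega)-\nabla h(Y,\omega)|\le\Big|\sum_i\omega_i(\tanh X_i'-\tanh Y_i)\Big|+\Big(\sum_i\omega_i^2(X_i'-Y_i)^2\Big)^{1/2}.$$
The vector ω is independent of $(X',Y)$. Given $(X',Y)$, the right side therefore has mean square $\preccurlyeq|X'-Y|^2/d$. This is $\preccurlyeq n^{-b}$ whenever the above bound on $|X'-Y|$ holds.

By Cauchy–Schwarz, we may replace $X'$ by $Y$ and then remove $\mathbf 1_\Omega$, at a cost $o(\beta)$. Since $y'$ is centered and independent of $(Y,\omega)$, the expected gap is
$$\mathbb E[\nabla h(Y,\omega)\cdot y]+o(\beta).$$

*Step 3: the main term.* Given $\mathbf A$, the $Y_i$ are independent and symmetric. Hence $U=\sum_i\omega_i\tanh Y_i$ satisfies $\mathbb E[U^2\mid y]\le1$. Using $\omega_iy_i\ge0$ and $\cos(tU)\ge1-t^2U^2/2$,
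$$\mathbb E[\nabla h(Y,\omega)\cdot y]=t\,\mathbb E\Big[\cos(tU)\sum_i\omega_iy_i\operatorname{sech}^2Y_i\Big]\ge\frac{tc_0}2\,\mathbb E[\omega\cdot y].$$
Finally, Cauchy–Schwarz gives
$$\beta^4\le\mathbb E[\omega\cdot y]\;\mathbb E\big[|y|^2\max(|y|,\beta)\big]\le\mathbb E[\omega\cdot y]\,(K+1)\beta^3.$$
Thus $\operatorname{Gap}(W_N)\ge c\beta/(K+1)$ for large $n$. ∎

### D.4 The training error

On Ω, strong convexity on $\mathcal B$ gives $F_S(w^*)-\min_{\mathcal B}F_S\preccurlyeq1/n$. Taylor expansion, (15) and Lemma D.1 then give
$$\Big|F_S(W_N)-\min_{\mathcal B}F_S-\frac{\sigma^2}2\,\Xi\cdot H\Xi\Big|\preccurlyeq n^{-b/4}\sigma^2d.$$
We have $\mathbb P(\Omega)\to1$, and $d\preccurlyeq\mathcal A_\alpha(H)$ by (17) below. It therefore suffices to show that $\Xi\cdot H\Xi/\mathcal A_\alpha(H)$ is tight in $(0,\infty)$, uniformly over the problem.

Let $\chi_i$ be independent standard Gaussians and $R_k=\sum_i\lambda_i(1-\gamma\lambda_i)^{2k}\chi_i^2$. Conditioning first on $\mathbf A$ and then on χ, (3) gives
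$$\Xi\cdot H\Xi\overset d=A\,V^{2/\alpha},\qquad V=\gamma\sum_{k<N}R_k^{\alpha/2},$$
with $A$ independent of $V$.

Let $\bar V=\gamma\sum_{k<N}(\mathbb ER_k)^{\alpha/2}$. Jensen's inequality gives $\mathbb EV\le\bar V$. Applying it first over $k$ and then over $i$ also gives
$$\mathbb E(V/\bar V)^{-1/(2\alpha)}\le\max_k\mathbb E(R_k/\mathbb ER_k)^{-1/4}\le\mathbb E|\chi_1|^{-1/2}<\infty.$$
So $V/\bar V$ is uniformly tight in $(0,\infty)$.

It remains to identify $\bar V$. Let $\psi(t)=[\operatorname{tr}(He^{-2tH})]^{\alpha/2}$. Since $\gamma\lambda_i\le1/2$,
$$\psi(2\gamma k)\le(\mathbb ER_k)^{\alpha/2}\le\psi(\gamma k).$$
The function ψ decreases, $\psi(t)\le e\,\psi(t+\gamma)$, and $\psi(t+2T)\le\psi(t)/2$. Comparing the sums with integrals gives $\bar V\asymp\int_0^\infty\psi=\mathcal A_\alpha(H)^{\alpha/2}$. ∎

## E. Proof of Corollary 5.1

We first show that
$$\operatorname{tr}H^{1-2/\alpha}\lesssim\mathcal A_\alpha(H)\lesssim J^{2/\alpha-1}\operatorname{tr}H^{1-2/\alpha}.\tag{17}$$
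The lower bound is the reverse Minkowski inequality in $L^{\alpha/2}(dt)$, applied to the functions $\lambda_ie^{-2t\lambda_i}$.

For the upper bound, let $d_j$ count the eigenvalues in $[2^j,2^{j+1})$. Subadditivity of $x^{\alpha/2}$ gives $\mathcal A_\alpha^{\alpha/2}\lesssim\sum_j(d_j2^{j(1-2/\alpha)})^{\alpha/2}$. Hölder's inequality over the $J$ nonzero terms proves (17). Together with Theorem 4.4, this gives the two-sided bound in the corollary.

Now set $x=2/\alpha-1\in[0,\infty)$, so that
$$\Pi_\alpha=\operatorname{tr}(H^{-x})\operatorname{tr}(BH^x).$$

1. Both factors are log-convex in $x$. So $\Pi_\alpha<\Pi_2$ for some $x>0$ exactly when the derivative of $\log\Pi_\alpha$ at $x=0$ is negative. This is (8).
2. If $\Sigma\propto H^\nu$ and $x=(1-\nu)/2$, then $B\propto H^{-2x}$, and hence $\Pi_\alpha=(\operatorname{tr}B^{1/2})^2$. This value of $x$ corresponds to $\alpha=4/(3-\nu)$.
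3. The formula for $\Pi_1$ is immediate. Cauchy–Schwarz applied to $\operatorname{tr}B^{1/2}=\operatorname{tr}(H^{-x/2}\cdot B^{1/2}H^{x/2})$ gives $\Pi_*\le\Pi_\alpha$ for all α. By part 2, equality holds at $\alpha=1$ when $\Sigma\propto H^{-1}$. ∎

Finally, we check that Proposition 4.5 applies at the gaps $\varepsilon\asymp\beta$ of Theorem 4.4, as used in Section 5. By (7), $n\varepsilon^2\preccurlyeq n^{-2b}d$, while
$$d\preccurlyeq\operatorname{tr}B/\|B\|\le\operatorname{tr}B^{1/2}/\|B\|^{1/2}.$$
So its condition on ε holds for large $n$. On the quadratic model, the gap of (1) does not depend on θ, by translation. The values of θ in the proposition satisfy $|H^{-1}\theta|\preccurlyeq n^{-b}$, so they meet Assumption 3.2 with $W_0=0$.
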